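# Sharp lower bounds for model reduction of linear switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petreczky, Wisniewski and Leth proved that balanced truncation of a linear switched system has $L_2$ error at most twice the sum of the neglected singular values. We show that, for distinct singular values and arbitrary switching, no reduction to a switched system without feedthrough has a better worst-case bound. For any $n$ distinct singular values, we construct a continuous-time system with $2^{n-1}$ modes whose best approximation error equals the bound at every order. In discrete time the bound is approached arbitrarily closely. If the reduced model may have a feedthrough, the worst-case error is exactly half as large.

The Adamyan–Arov–Krein bound does not extend to this setting. For distinct singular values, the worst-case Hankel-norm error at any positive order tends to the whole sum of the neglected values as the largest value grows. The feedthrough and Hankel-norm results also hold with two modes and any prescribed dwell time, if the singular values after the first occur in equal pairs and each pair is counted once.

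## 1. Introduction

This paper concerns the limits of model reduction for linear switched systems (LSSs), in continuous and in discrete time. We start with an informal account of the result whose sharpness is in question.

An LSS is given by

$$\delta x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\qquad y(t)=C_{q(t)}x(t),\qquad x(0)=0, \tag{1}$$

where $\delta$ is the derivative or the forward shift, and the switching signal $q$ is chosen externally. Suppose that $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, $\sigma_1\ge\dots\ge\sigma_n>0$, is a controllability and observability grammian for all modes. Balanced truncation keeps the first $r$ states. Petreczky, Wisniewski and Leth [1, Theorem 6] showed that the $L_2$ gain of the error is at most

$$2(\sigma_{r+1}+\dots+\sigma_n). \tag{2}$$

They also suggested that the method might be very conservative. For a single mode, other methods can indeed do much better than (2), and the optimal Hankel-norm error is at most $\sigma_{r+1}$ [2, 3].

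**Problem formulation**

1. **Optimality of the bound.** Can another choice of grammians, or a different reduction method, guarantee less than (2)?
2. **Feedthrough.** How much is gained by adding a term $D_{q(t)}u(t)$ to the output of the reduced model?
3. **Hankel-norm.** Is there always an LSS of order $r$ whose Hankel-norm error is at most a constant times $\sigma_{r+1}$?
4. **Restricted switching.** Do the answers change if there are few modes and switches are far apart?

**Contribution of the paper**

In the first three items the singular values are distinct, and switching is arbitrary.

- Consider the continuous-time LSS whose modes are the vectors $q\in\{\pm1\}^n$ with $q_1=1$, and
$$(A_q)_{ij}=-\frac{q_iq_j}{\sigma_i+\sigma_j},\qquad B_q=q,\qquad C_q=q^\top. \tag{3}$$
For every $r<n$, every LSS (1) of order at most $r$ approximates it with error at least (2). Hence balanced truncation is an optimal approximation of (3) at all orders. In discrete time the same holds up to an arbitrarily small loss (Theorem 2).

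- With feedthrough, the worst-case optimal error is exactly $\tau_r=\sigma_{r+1}+\dots+\sigma_n$ (Theorem 2).

- For $r\ge1$, the worst-case optimal Hankel-norm error is within a factor $2.63$ of $\min\{\sigma_1,\tau_r\}$, and it tends to $\tau_r$ as $\sigma_1\to\infty$ (Theorem 3). Its ratio to $\sigma_{r+1}$ can thus be arbitrarily close to $n-r$.

- The last two results hold with two modes and any prescribed dwell time when $\sigma_1>\sigma_2=\sigma_3>\dots>\sigma_{n-1}=\sigma_n$ and $\tau_r$ counts repeated values once. For such singular values, (2) is optimal up to a factor $4$ even in this restricted class (Theorem 4).

These are worst-case statements. They do not say that balanced truncation is close to optimal for each individual system.

**Related work**

The method analyzed in [1] appeared in the work of Shaker and Wisniewski [4], and it has counterparts for parameter-varying and uncertain systems [5, 6]. Further methods and upper bounds for LSSs are given in [7, 8, 9, 10]. For one mode, the error *of balanced truncation* equals (2) for state-space symmetric systems and some generalizations [11, 12, 13]. Our lower bounds apply to *all* reduced LSSs. We know of no earlier result of this kind that matches (2). A detailed comparison is given in §7.

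**Outline:** §2 contains the definitions and the upper bounds. The extremal systems and two tools are introduced in §3. The $L_2$ norm is treated in §4, the Hankel-norm in §5, and systems with two modes in §6. Technical proofs are collected in the Appendix.

**Notation:** We write $\mathbf 1$ for the all-ones vector, $\mathbf e$ for the first unit vector, and $S_z=\operatorname{diag}(z)$. For an index set $J$, $M_J$ is the principal submatrix of $M$ and $b_J$ is the subvector of $b$. Both the $L_2$ and the $l_2$ norm are denoted by $\|\cdot\|_2$. For $z\in[-1,1]^m$, $\mu_z$ is the law of a random vector in $\{\pm1\}^m$ with independent coordinates and mean $z$. It depends polynomially on $z$, and if $p$ has law $\mu_z$ then $-p$ has law $\mu_{-z}$.

## 2. Linear switched systems, grammians and norms

**Definition 1 (LSS).** An LSS is a tuple $\Sigma=(n,Q,\{(A_q,B_q,C_q,D_q)\mid q\in Q\})$ with $Q$ finite. Its equations are (1), with $D_{q(t)}u(t)$ added to the output. In continuous time, switching signals have finitely many switches on bounded intervals. We call $\Sigma$ *strictly proper* if all $D_q=0$. This is the class studied in [1].

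If two LSSs have the same modes, inputs and outputs, then $\Sigma-\hat\Sigma$ denotes their parallel connection with output $y-\hat y$.

**Definition 2 (Norms).** The norm $\|\Sigma\|$ is the supremum of $\|y\|_2$ over all switching signals and all inputs with $\|u\|_2\le1$. The *Hankel-norm* $\|\Sigma\|_H$ is the supremum of $\|y|_{[t_0,\infty)}\|_2$ over all times $t_0$, all switching signals, and all inputs with $\|u\|_2\le 1$ that vanish from time $t_0$ on.

The Hankel-norm does not depend on the $D_q$, and it is at most $\|\Sigma\|$. It is the norm described in words in [1, §5.2]. The displayed definition there omits the restriction of the output, which is needed.

**Definition 3 (Balanced systems).** Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be positive and non-increasing, with $n\ge2$, and let $\Lambda=\operatorname{diag}(\sigma)$. The class $\mathcal B(\sigma)$ consists of the strictly proper LSSs that have a common quadratic Lyapunov function and satisfy, for all $q$,

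$$\begin{aligned}
A_q\Lambda+\Lambda A_q^\top+B_qB_q^\top&\le0, & A_q^\top\Lambda+\Lambda A_q+C_q^\top C_q&\le0 &&\text{(cont.)}\\
A_q\Lambda A_q^\top+B_qB_q^\top&\le\Lambda, & A_q^\top\Lambda A_q+C_q^\top C_q&\le\Lambda &&\text{(disc.)}
\end{aligned}\tag{4}$$

**Definition 4 (Optimal errors).** Put

$$e_r^D(\Sigma)=\inf_{\dim\hat\Sigma\le r}\|\Sigma-\hat\Sigma\|,\qquad e_r^H(\Sigma)=\inf_{\dim\hat\Sigma\le r}\|\Sigma-\hat\Sigma\|_H .$$

Let $e_r(\Sigma)$ be the first infimum restricted to strictly proper $\hat\Sigma$. No stability assumption is made on $\hat\Sigma$. The suprema of $e_r,e_r^D,e_r^H$ over $\mathcal B(\sigma)$ are denoted by $E_r(\sigma),E_r^D(\sigma),E_r^H(\sigma)$.

We call $\sigma$ *simple* if its entries are distinct, and *paired* if $n$ is odd and $\sigma_1>\sigma_2=\sigma_3>\dots>\sigma_{n-1}=\sigma_n$. From now on, $\tau_r$ is the sum of the *distinct* numbers among $\sigma_{r+1},\dots,\sigma_n$. A statement that does not name a time domain holds in both.

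**Theorem 1 (Upper bounds).** *If $\Sigma\in\mathcal B(\sigma)$ and $0\le r<n$, then*

$$e_r(\Sigma)\le2\sum_{j>r}\sigma_j,\qquad e_r^D(\Sigma)\le\tau_r,\qquad e^H_r(\Sigma)\le\min\{\sigma_1,\tau_r\}.$$

*Proof.* The first bound is [1, Theorem 6]. The second comes from applying Glover's construction [3] to each mode, as detailed in Appendix A.1. The third follows from the second and from $\|\Sigma\|_H\le\sigma_1$. Indeed, by [1, Lemmas 5 and 6], the state $x$ at time $t_0$ satisfies $x^\top\Lambda^{-1}x\le\|u\|_2^2$, and the later output energy is at most $x^\top\Lambda x\le\sigma_1^2\,x^\top\Lambda^{-1}x$. ∎

## 3. The extremal systems and random probes

### 3.1 The systems

**Procedure 1.** Let $\sigma$ be simple or paired. Take $\zeta=0$ in the simple case and $\zeta>0$ in the paired case. Choose $\eta>0$ and $h>0$.

1. Define
$$K=\Big(\frac1{\sigma_i+\sigma_j}\Big)_{i,j}+\zeta\operatorname{diag}(0,1,\dots,1),\qquad H=\operatorname{diag}(\eta,1,\dots,1),$$
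$$F=HKH,\qquad b=H\mathbf 1,\qquad A^h=e^{-hF},\qquad B^h=h^{-1/2}\int_0^he^{-tF}b\,dt.$$
2. Let $Q=\{q\in\{\pm1\}^n\mid q_1=1\}$.
3. Let $\Sigma^c$ be the continuous-time LSS with modes $(-S_qFS_q,\ S_qb,\ b^\top S_q,\ 0)$.
4. Let $\Sigma^h$ be the discrete-time LSS with modes $(S_qA^hS_q,\ S_qB^h,\ (B^h)^\top S_q,\ 0)$.

For simple $\sigma$ and $\eta=1$, the system $\Sigma^c$ is (3).

Both systems belong to $\mathcal B(\sigma)$. The first summand of $K$ is the Gram matrix of the functions $e^{-\sigma_it}$, so $K>0$ in both cases. Hence $F>0$, and $x^\top x$ is a common Lyapunov function. Moreover $F\Lambda+\Lambda F\ge bb^\top$. By the Cauchy–Schwarz inequality, this gives

$$B^h(B^h)^\top\le\int_0^he^{-tF}bb^\top e^{-tF}dt\le\Lambda-A^h\Lambda A^h .$$

Since $S_q$ commutes with $\Lambda$, (4) follows.

We need two quantities attached to $K$. The second is defined only when $1\notin J$.

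$$\begin{aligned}
g_J&=\mathbf 1^\top K_J^{-1}\mathbf 1=\max\{2x^\top\mathbf 1-x^\top Kx\mid \operatorname{supp}x\subseteq J\},\\
\alpha_J&=2\sigma_1\min\{x^\top Kx\mid x_1=1,\ \operatorname{supp}x\subseteq J\cup\{1\}\}.
\end{aligned}$$

**Lemma 1.** *Let $0\le r<n$. In the simple case put $\tau=\tau_r$. In the paired case take any $\tau\in(0,\tau_r)$, and then take $\zeta$ sufficiently small. For every $J$ with $|J|\ge n-r$,*

$$g_J\ge2\tau,\qquad\text{and}\qquad \alpha_J\le e^{-4\tau/\sigma_1}\ \text{ if }1\notin J.$$

The proof is in Appendix A.2.

### 3.2 Probes

We test systems with one input and one output by means of random switching signals and inputs. The norms being estimated remain the deterministic ones of Definition 2.

**Definition 5 (Probe).** A *probe* is a random pair $\pi=(w,\varphi)$ taking countably many values. Here $w$ is a switching signal on a bounded, possibly empty, time interval, $\varphi$ is a scalar signal on the same interval, and $\mathbb E\|\varphi\|_2^2\le1$.

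Start an LSS in a state $\xi$, and apply $w$ with the input $v\varphi$, where $v\in\mathbb R$. The final state and the number $\langle\varphi,y\rangle$ are linear in $(\xi,v)$. We only use probes for which the coefficients of these linear maps are integrable, and we write the two expectations as

$$A_\pi\xi+B_\pi v\qquad\text{and}\qquad C_\pi\xi+D_\pi v.$$

For a finite family $\Pi$ of probes, $\Sigma^\Pi$ is the discrete-time LSS with modes $(A_\pi,B_\pi,C_\pi,D_\pi)$, $\pi\in\Pi$. It has the same dimension as $\Sigma$. A random mixture of two probes is again a probe, and its matrices are the corresponding convex combinations.

**Lemma 2.** *$\|\Sigma^\Pi-\hat\Sigma^\Pi\|\le\|\Sigma-\hat\Sigma\|$, and likewise for the Hankel-norm. On the right-hand side it suffices to admit switching signals that begin with concatenations of the signals $w$ of the probes and are constant afterwards.*

The second tool is a standard consequence of the Borsuk–Ulam theorem.

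**Lemma 3.** *Let $0\le d<m$. Every continuous odd map $[-1,1]^m\to\mathbb R^d$ has a zero with at least $m-d$ coordinates equal to $\pm1$.*

The proofs are in Appendices A.3 and A.4.

## 4. Lower bounds in the $L_2$ norm

**Theorem 2 (Optimality of the error bound).** *Let $\sigma$ be simple. For every $\eta>0$ and every $0\le r<n$,*

$$e_r(\Sigma^c)=\lim_{h\to0}e_r(\Sigma^h)=2\tau_r,\qquad e_r^D(\Sigma^c)=\lim_{h\to0}e^D_r(\Sigma^h)=\tau_r .$$

*In particular, $E_r(\sigma)=2\tau_r$ and $E^D_r(\sigma)=\tau_r$ in both time domains.*

The idea is to find a probe which, in the mean, does not excite the reduced model at all, but drives $n-r$ states of the original system coherently. The next lemma does this for both simple and paired $\sigma$.

**Lemma 4.** *Let $r,\tau,\zeta$ be as in Lemma 1, and fix $\eta$. There are numbers $g^h$ with $\lim_{h\to0}g^h\ge2\tau$ such that every discrete-time $\hat\Sigma$ of dimension at most $r$ satisfies*

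$$\|\Sigma^h-\hat\Sigma\|\ge\max\Big\{g^h-\max_q|\hat D_q|,\ \tfrac12g^h\Big\}.$$

*Proof.* Put $N=I-A^h>0$ and

$$g^h=\min_{|J|=n-r}(B^h_J)^\top N_J^{-1}B_J^h .$$

We have $N=hF+O(h^2)$, $B^h=\sqrt h\,(b+O(h))$ and $b_J^\top F_J^{-1}b_J=g_J$. Hence $g^h\to\min_Jg_J\ge2\tau$.

For $z\in[-1,1]^n$, define a probe $\pi$ as follows. Draw $p$ from $\mu_z$, and make one step in the mode $p_1p\in Q$ with $\varphi=p_1$. For the reduced model,

$$\hat B_\pi=\mathbb E\big[p_1\hat B_{p_1p}\big],\qquad|\hat D_\pi|\le\max_q|\hat D_q|.$$

Replacing $p$ by $-p$ keeps the mode and reverses $\varphi$. So $\hat B_\pi$ is a continuous odd function of $z$. By Lemma 3, we can choose $z$ so that $\hat B_\pi=0$ and $|z_j|=1$ for all $j$ in a set $J$ of size $n-r$.

For $\Sigma^h$, the same probe gives

$$A_\pi=\mathbb E[S_pA^hS_p],\qquad B_\pi=C_\pi^\top=S_zB^h,\qquad D_\pi=0,$$

and $0<A_\pi<I$. If $x$ is supported in $J$, then $v=S_zx$ satisfies $S_pv=x$ almost surely. Therefore

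$$\begin{aligned}
B_\pi^\top(I-A_\pi)^{-1}B_\pi&=\max_v\ \mathbb E\big[2(S_pv)^\top B^h-(S_pv)^\top N(S_pv)\big]\\
&\ge\max_{\operatorname{supp}x\subseteq J}\big(2x^\top B^h-x^\top Nx\big)\ \ge\ g^h .
\end{aligned}\tag{5}$$

For $\Pi=\{\pi\}$, the error $(\Sigma^h)^\Pi-\hat\Sigma^\Pi$ is time-invariant, with the stable transfer function

$$B_\pi^\top(\lambda I-A_\pi)^{-1}B_\pi-\hat D_\pi .$$

Its value at $\lambda=1$ is at least $g^h-\hat D_\pi$, and its value at $\lambda=-1$ is at most $-\hat D_\pi$. So its gain is at least $\max\{g^h-\hat D_\pi,\hat D_\pi\}$. Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* The upper bounds are in Theorem 1, and the discrete-time lower bounds follow from Lemma 4.

Let $\hat\Sigma$ be a continuous-time LSS of dimension at most $r$. Let $\Pi$ consist of the deterministic probes that hold one mode $q$ on $[0,h)$, with $\varphi=h^{-1/2}$. Then $(\Sigma^c)^\Pi$ is $\Sigma^h$ with an added feedthrough of size $O(h)$, and $\hat\Sigma^\Pi$ has feedthrough $\hat D_q+O(h)$. Subtract the first feedthrough from both systems and apply Lemmas 2 and 4. Letting $h\to0$ with $\hat\Sigma$ fixed, we obtain

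$$\|\Sigma^c-\hat\Sigma\|\ge\max\{2\tau_r-\max_q|\hat D_q|,\ \tau_r\}.\qquad∎$$

**Remark 1.** The system (3) is minimal, because $e_{n-1}>0$. The quantities $e_r$ depend only on the input-output map. Hence no other realization of (3), and no other pair of grammians, gives a smaller value of (2).

## 5. Lower bounds in the Hankel-norm

**Theorem 3 (Hankel-norm error).** *Let $\sigma$ be simple and $1\le r<n$. Then*

$$\frac{\sigma_1}2\tanh\frac{\tau_r}{\sigma_1}\ \le\ E^H_r(\sigma)\ \le\ \min\{\sigma_1,\tau_r\}. \tag{6}$$

*If $\sigma_2,\dots,\sigma_n$ are kept fixed, then*

$$\lim_{\sigma_1\to\infty}E^H_r(\sigma)=\tau_r. \tag{7}$$

The two sides of (6) differ by a factor of at most $2/\tanh1<2.63$.

In the proof, $\eta$ is small, so the first state is slow. Its decay rate then depends on how the signs $q_2,\dots,q_n$ are distributed. We construct two experiments in which this rate differs, although the reduced model has exactly the same mean output in both.

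### 5.1 Two probes that the reduced model cannot distinguish

Fix a discrete-time $\hat\Sigma$ of dimension at most $r$ with $\|\Sigma^h-\hat\Sigma\|_H<\infty$. We may take it to be strictly proper and minimal. For a word $w$ over $Q$, let $\hat A_w$ be the corresponding product of the matrices $\hat A_q$.

These products are uniformly bounded. Indeed, $|\hat C_q\hat A_w\hat B_{q'}|\le\|\hat\Sigma\|_H<\infty$ for all $q,q',w$. By minimality, the vectors $\hat A_w\hat B_q$ span the state space and the rows $\hat C_q\hat A_w$ span its dual [1, Theorems 1 and 2].

Let $\nu$ be a probability distribution on $Q$, and let $s>0$. The probe $\pi(\nu,s)$ consists of $L$ independent modes drawn from $\nu$, where

$$\mathbb P(L=j)=s(1+s)^{-j-1}\quad(j\ge0),\qquad\varphi\equiv\sqrt s .$$

Then $\mathbb E\|\varphi\|_2^2=s\,\mathbb EL=1$. For a system with bounded products, the integrability in Definition 5 holds because $\mathbb EL^2<\infty$. Write $A_\nu,B_\nu,C_\nu$ for the $\nu$-averages of the system matrices. The powers of $A_\nu$ are bounded, so $M_\nu=(1+s)I-A_\nu$ is invertible. Summing geometric series gives

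$$A_\pi=sM_\nu^{-1},\qquad B_\pi=\sqrt s\,M_\nu^{-1}B_\nu,\qquad C_\pi=\sqrt s\,C_\nu M_\nu^{-1}. \tag{8}$$

For $z=(z_2,\dots,z_n)\in[-1,1]^{n-1}$, let $\nu_z$ be the law of $(1,p)$, where $p$ has law $\mu_z$. Put $\bar\nu_z=\frac12(\nu_z+\nu_{-z})$. Let $Z$ be the set of those $z$ that have at least $n-r$ coordinates equal to $\pm1$.

**Lemma 5.** *Let $1\le r<n$. For every $s>0$ and every state $\xi$ of $\hat\Sigma$, there are $z\in Z$ and a mixture $\pi$ of $\pi(\nu_z,s)$ and $\pi(\nu_{-z},s)$ such that, with $\bar\pi=\pi(\bar\nu_z,s)$,*

$$\hat A_\pi\xi=\hat A_{\bar\pi}\xi,\qquad\hat C_\pi\xi=\hat C_{\bar\pi}\xi .$$

*Proof.* The case $\xi=0$ is trivial, so let $\xi\ne0$. Put

$$M_z=(1+s)I-\hat A_{\nu_z},\qquad v_z=2(M_z+M_{-z})^{-1}\xi\ne0.$$

The map $z\mapsto\frac12(M_z-M_{-z})v_z$ is continuous and odd. Modulo $\xi$, it takes values in a space of dimension at most $r-1$. By Lemma 3, it equals $a\xi$ for some $z\in Z$ and some $a\in\mathbb R$. Thus

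$$M_{\pm z}v_z=(1\pm a)\xi .$$

Every convex combination of $M_z$ and $M_{-z}$ is of the form $M_\nu$ and hence invertible. This forces $|a|<1$.

Let $\pi$ choose $\pi(\nu_{\pm z},s)$ with probability $(1\pm a)/2$. Since $M_{\pm z}^{-1}\xi=v_z/(1\pm a)$, formula (8) gives

$$\hat A_\pi\xi=sv_z=\hat A_{\bar\pi}\xi,\qquad\hat C_\pi\xi=\tfrac{\sqrt s}{2}\big(\hat C_{\nu_z}+\hat C_{\nu_{-z}}\big)v_z=\hat C_{\bar\pi}\xi.\qquad∎$$

### 5.2 The response of the original system

Partition $K$ and average its lower block:

$$K=\begin{bmatrix}\frac1{2\sigma_1}&\kappa^\top\\ \kappa&K'\end{bmatrix},\qquad W_z=\mathbb E_{p\sim\mu_z}[S_pK'S_p].$$

Then $W_z=W_{-z}\ge\lambda_{\min}(K')I$, and $W_z$ does not depend on $\sigma_1$. Define three even functions of $z$:

$$\alpha(z)=1-2\sigma_1(S_z\kappa)^\top W_z^{-1}S_z\kappa,\qquad c(z)=1-(S_z\kappa)^\top W_z^{-1}z,\qquad g(z)=z^\top W_z^{-1}z .$$

We say that the probes above have *length* $\ell>0$ if $s=h\eta^2/(2\sigma_1\ell)$.

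**Lemma 6.** *Fix $\ell$, and let first $h\to0$ and then $\eta\to0$. Uniformly in $z$, the matrices of $\Sigma^h$ for the probes $\pi(\nu_{\pm z},s)$ of length $\ell$ converge to*

$$A_\pi=\frac{\mathbf e\mathbf e^\top}{1+\ell\alpha(z)},\qquad B_\pi=C_\pi^\top=\frac{\sqrt{2\sigma_1\ell}\;c(z)}{1+\ell\alpha(z)}\,\mathbf e . \tag{9}$$

*For $\pi(\bar\nu_z,s)$ the same holds with $\alpha(z)$ and $c(z)$ replaced by $1$. Moreover, if $z\in Z$ and $\tau,\zeta$ are as in Lemma 1, then*

$$0<\alpha(z)\le e^{-4\tau/\sigma_1},\qquad 2\tau\le g(z)\le\bar g:=n/\lambda_{\min}(K'). \tag{10}$$

The proof is in Appendix A.5.

### 5.3 Comparison of the two experiments

Put $e_r^*=\liminf_{\eta\to0}\liminf_{h\to0}e_r^H(\Sigma^h)$.

**Lemma 7.** *Let $1\le r<n$, and let $\tau,\zeta$ be as in Lemma 1.*

*(i) $e_r^*\ge\frac{\sigma_1}2\tanh(\tau/\sigma_1)$.*

*(ii) If $\sigma_2,\dots,\sigma_n$ and $\zeta$ are kept fixed, then $\liminf_{\sigma_1\to\infty}e_r^*\ge\tau$.*

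*Proof.* Fix $\ell\in(0,2)$ and an integer $k\ge1$. Put

$$\lambda=\frac1{1+\ell},\qquad\chi=2\ell\sum_{j=1}^k\lambda^{2j}=\frac{2(1-\lambda^{2k})}{2+\ell}.$$

We run the probed systems twice. Both runs begin with $k$ copies of the probe $\pi(\bar\nu_0,s)$ of length $\ell$, with the unit-norm input proportional to $(\lambda^k,\dots,\lambda)$. In the limit of Lemma 6, this brings the original system to the state $\sqrt{\chi\sigma_1}\,\mathbf e$.

Afterwards the input is zero. At each later step, the two runs use either the same probe, or the probes $\pi$ and $\bar\pi$ that Lemma 5 provides for the current state of the probed reduced model. By induction, that model has the same states and outputs in both runs.

Let $y$ and $\bar y$ be the outputs of the probed original system in the two runs, after the first $k$ steps. Lemma 2 and the triangle inequality give

$$2\|\Sigma^h-\hat\Sigma\|_H\ge\|y-\bar y\|_2. \tag{11}$$

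The number of steps will be fixed, and the convergence in Lemma 6 is uniform in $z$ and in the mixing probabilities. We may therefore compute $y-\bar y$ from (9). The error this causes tends to zero uniformly in $\hat\Sigma$.

**Part (i).** Let $\rho=e^{-2\tau/\sigma_1}$. Apply one pair $\pi,\bar\pi$ of length $1/\rho$. By (9) and (10), the resulting states differ by a multiple of $\mathbf e$ of size at least

$$\sqrt{\chi\sigma_1}\Big(\frac1{1+\rho}-\frac1{1+1/\rho}\Big)=\sqrt{\chi\sigma_1}\,\tanh\frac\tau{\sigma_1}.$$

Then apply $k$ copies of the initial probe in both runs. From a state $x\mathbf e$, these produce an output of norm $|x|\sqrt{\chi\sigma_1}$. So (11) gives $2e^*_r\ge\chi\sigma_1\tanh(\tau/\sigma_1)$. Let $k\to\infty$ and then $\ell\to0$, so that $\chi\to1$.

**Part (ii).** Apply $k$ successive pairs $\pi,\bar\pi$ of length $\ell$, with parameters $z^1,\dots,z^k\in Z$. By (9),

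$$y_j-\bar y_j=\sigma_1\sqrt{2\ell\chi}\,\Big(c(z^j)\prod_{i=1}^j\frac1{1+\ell\alpha(z^i)}-\lambda^j\Big),\qquad1\le j\le k.$$

The function $g$ does not depend on $\sigma_1$. Hence the numbers $g_j=g(z^j)$ lie in $[2\tau,\bar g]$ for every $\sigma_1$. As $\sigma_1\to\infty$, we have $\kappa=\mathbf 1/\sigma_1+O(\sigma_1^{-2})$. Uniformly in $z$, this gives

$$\alpha(z)=1-\frac{2g(z)}{\sigma_1}+O(\sigma_1^{-2}),\qquad c(z)=1-\frac{g(z)}{\sigma_1}+O(\sigma_1^{-2}).$$

Using $\ell\lambda=1-\lambda$, we get $y_j-\bar y_j=\sqrt{2\ell\chi}\,d_j+O(\sigma_1^{-1})$, where

$$d_j=2(1-\lambda)\sum_{i=1}^j\lambda^{j-i}f_i-f_j,\qquad f_j=\lambda^jg_j .$$

Extend these sequences by putting $g_j=2\tau$ for $j>k$. Then $d$ is the image of $f$ under a stable filter with frequency response

$$\frac{2(1-\lambda)}{1-\lambda e^{i\omega}}-1=\frac{1-\lambda}{1+\lambda}+\frac{2\lambda}{1+\lambda}\cdot\frac{e^{i\omega}-\lambda}{1-\lambda e^{i\omega}} .$$

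The last fraction has modulus $1$. So the response has modulus at least $\frac{3\lambda-1}{1+\lambda}=\frac{2-\ell}{2+\ell}$.

We also have $\|f\|_2\ge2\tau/\sqrt{\ell(2+\ell)}$ and $|d_j|\le3\bar g\,j\lambda^j$. Parseval's identity and (11) now give

$$2\liminf_{\sigma_1\to\infty}e^*_r\ge\sqrt{2\ell\chi}\,\Big(\frac{2-\ell}{2+\ell}\cdot\frac{2\tau}{\sqrt{\ell(2+\ell)}}-3\bar g\sum_{j>k}j\lambda^j\Big).$$

As $k\to\infty$, the right-hand side tends to $4\tau(2-\ell)/(2+\ell)^2$. As $\ell\to0$, this tends to $2\tau$. ∎

*Proof of Theorem 3.* The upper bound is in Theorem 1. In discrete time, $E^H_r(\sigma)\ge e^H_r(\Sigma^h)$ by definition. In continuous time, the probes used in the proof of Theorem 2 give $E^H_r(\sigma)\ge e^H_r(\Sigma^c)\ge e^H_r(\Sigma^h)$. In both cases $E^H_r(\sigma)\ge e_r^*$, and Lemma 7 applies with $\tau=\tau_r$. ∎

## 6. Two modes and dwell time

Fix an integer $T\ge1$. A switching signal has *dwell time* $T$ if its switches are at least $T$ apart. Define $\tilde E_r,\tilde E^D_r,\tilde E^H_r$ as in Definition 4, with two restrictions. The norms are computed only over switching signals with dwell time $T$. The suprema are taken only over systems in $\mathcal B(\sigma)$ with two modes, one input and one output.

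**Theorem 4 (Two modes).** *Let $\sigma$ be paired and $0\le r<n$. Then $\tilde E^D_r(\sigma)=\tau_r$. For $r\ge1$, statements (6) and (7) hold with $\tilde E_r^H$ in place of $E_r^H$. In discrete time with $T=1$, we also have $\tilde E_r(\sigma)\ge2\tau_r$.*

For paired $\sigma$, the bound (2) is at most $4\tau_r$. So it is within a factor $4$ of $\tilde E_r(\sigma)$, and within a factor $2$ in the last case of the theorem. The systems constructed below depend on $T$.

*Proof.* Restricting the switching signals cannot increase an error, so the upper bounds follow from Theorem 1. For the lower bounds, we simulate a given $\Sigma^h$ with two modes.

Let $n=2m+1$. Choose $\omega_1,\dots,\omega_m$ so that they and $2\pi$ are linearly independent over $\mathbb Q$. Let $\Omega$ be block diagonal, with a first $1\times1$ block equal to $0$ and then the blocks $\omega_j\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. For $\gamma>0$, define a strictly proper LSS $\tilde\Sigma$ by $C_i=B_i^\top$ and

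$$\begin{aligned}
A_1&=-\tfrac hTF, & B_1&=\sqrt{\tfrac hT}\,b, & A_2&=\Omega-\gamma I, & B_2&=0&&\text{(cont.)}\\
A_1&=A^{h/T}, & B_1&=B^{h/T}, & A_2&=e^{\Omega-\gamma I}, & B_2&=0&&\text{(disc.)}
\end{aligned}$$

The matrix $\Omega$ is skew-symmetric and commutes with $\Lambda$. Hence $\tilde\Sigma\in\mathcal B(\sigma)$, with Lyapunov function $x^\top x$.

For $q\in Q$, let $P_q$ be the permutation matrix that swaps the coordinates $2j$ and $2j+1$ whenever $q_{2j}\ne q_{2j+1}$. It commutes with $F$ and fixes $b$. The matrix $R_q=S_qP_q$ is block diagonal, with first block $1$ and a rotation in each $2\times2$ block, and

$$R_qA^hR_q^\top=S_qA^hS_q,\qquad R_qB^h=S_qB^h. \tag{12}$$

By Kronecker's density theorem, there are integers $t_q,t'_q\ge T$ for which $e^{t_q\Omega}$ is arbitrarily close to $R_q^\top$ and $e^{t'_q\Omega}$ is arbitrarily close to $R_q$. If $\gamma$ is then chosen small, the same is true of

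$$U_q=e^{t_q(\Omega-\gamma I)},\qquad V_q=e^{t'_q(\Omega-\gamma I)}.$$

Let the deterministic probe $\pi_q$ use mode 2 for time $t_q$, mode 1 for time $T$, and mode 2 for time $t_q'$. Take $\varphi=T^{-1/2}$ on the middle interval and $\varphi=0$ elsewhere. Concatenations of these probes have dwell time $T$. In both time domains,

$$A_{\pi_q}=V_qA^hU_q,\qquad B_{\pi_q}=V_qB^h,\qquad C_{\pi_q}=(B^h)^\top U_q .$$

By (12), these matrices are arbitrarily close to those of $\Sigma^h$. All the state matrices have norm at most $\|A^h\|<1$.

The gain of the difference of two strictly proper discrete-time LSSs is at most $\sum_{j\ge0}\Delta_j$, where $\Delta_j$ is the largest difference between their Markov parameters $C_qA_wB_{q'}$ with $|w|=j$. Let $\Pi=\{\pi_q\mid q\in Q\}$ and $\varepsilon>0$. By dominated convergence, we can arrange that the strictly proper part of $\tilde\Sigma^\Pi$ is within $\varepsilon$ of $\Sigma^h$.

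Every reduced model $\hat\Sigma$ for $\tilde\Sigma$ yields a model $\hat\Sigma^\Pi$ of the same dimension, into which the feedthrough of $\tilde\Sigma^\Pi$ can be absorbed. Applying Lemma 2 and letting $\varepsilon\to0$, we obtain

$$\tilde E^D_r(\sigma)\ge e^D_r(\Sigma^h),\qquad\tilde E^H_r(\sigma)\ge e^H_r(\Sigma^h)$$

for all $\zeta,\eta,h$. In discrete time with $T=1$, the probes preserve strict properness, so also $\tilde E_r(\sigma)\ge e_r(\Sigma^h)$. Now apply Lemmas 4 and 7 with an arbitrary $\tau<\tau_r$. ∎

## 7. Relationship with other work

**Symmetric systems.** Each mode of (3) is the classical balanced form of a state-space symmetric system. For such systems, balanced truncation attains (2) [11, 12, 13]. The trace computation in Appendix A.2 is also used in [13]. Those results concern one particular approximant, and a single mode can have much better ones.

**Example 1.** All modes of (3) have the same transfer function

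$$\mathbf 1^\top(sI+K)^{-1}\mathbf 1=\int\frac a{s+a}\,dm(a),$$

where $m$ is a positive measure on the spectrum of $K$, of mass $\mathbf 1^\top K^{-1}\mathbf 1=2\tau_0$. For $r\ge1$, replace $m$ by $r$ equal atoms at its quantiles of order $(2j-1)/(2r)$. The distribution function changes by at most $\tau_0/r$.

For $\omega\ne0$, the curve $a\mapsto a/(i\omega+a)$, $a>0$, is a semicircle of length $\pi/2$. Integration by parts therefore bounds the $H_\infty$ error by $\pi\tau_0/(2r)$.

Now take $n=2r$ and distinct $\sigma_j\in[1,2]$. Each mode has a strictly proper approximant of order $n/2$ with error at most $2\pi$. By Theorem 2, every strictly proper LSS of order $n/2$ approximates the switched system with error at least $n$.

**Hankel-norm approximation.** The usual lower bound for model reduction compares ranks of Hankel operators [2, 3]. For a fixed switching signal and time $t_0$, the Hankel operator of a system in $\mathcal B(\sigma)$ is $\Lambda$ multiplied on both sides by contractions. So the rank argument yields at most $\sigma_{r+1}$. Theorem 3 shows that the true error can be almost $n-r$ times larger.

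The bound $e_r^D\le\tau_r$ rests on Glover's formulas. Their use with Lyapunov inequalities is in the spirit of [5, 6], and we claim no novelty for it.

**Models with resets.** The continuous-time methods of [7, 10] produce models whose state is reset linearly at each switch. The lower bounds on $\tilde E^D_r$ and $\tilde E_r^H$ also hold for such models, if they have at most $r$ states in each mode. Indeed, each probe $\pi_q$ begins and ends in mode 2, so all resets occur inside probes. The probed model is then an ordinary LSS of dimension at most $r$, and the proof is unchanged.

**Topological lower bounds.** The Borsuk–Ulam theorem is a classical tool for widths. Tail sums appear there in the formula of Pietsch and Stesin for diagonal operators from $\ell_\infty$ to $\ell_1$, see [14]. The theorem has also been used to bound the sign-rank of gap Hamming distance matrices [15, 16]. These results suggested the use of Lemma 3. The additional ingredients here are the sign-switched system (3) and the probes, which turn a zero of an odd map into a bound on a dynamical gain.

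We have not determined the exact value of $E^H_r(\sigma)$ for finite $\sigma_1$, nor the exact constant for strictly proper models with two modes.

## Appendix A. Technical proofs

### A.1 Proof of $e_r^D\le\tau_r$ in Theorem 1

**Continuous time.** Suppose (4) holds, and write $\Lambda=\operatorname{diag}(L,\beta I)$ with $L>\beta I$. The block $L$ may be empty. We remove the block $\beta I$ with error at most $\beta$.

Fix a mode and drop its index. Append columns to $B$ and rows to $C$ so that (4) holds with equality and there are equally many inputs and outputs. Pad $D$ with zeros, and partition the matrices like $\Lambda$.

The lower right blocks of (4) give $B_2B_2^\top=C_2^\top C_2$. Hence $B_2=-C_2^\top U$ for some orthogonal $U$. Following [3], put $\Gamma=L^2-\beta^2I$ and

$$\begin{aligned}
\hat A&=\Gamma^{-1}(\beta^2A_{11}^\top+LA_{11}L-\beta C_1^\top UB_1^\top), & \hat B&=\Gamma^{-1}(LB_1+\beta C_1^\top U),\\
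\hat C&=C_1L+\beta UB_1^\top, & \hat D&=D-\beta U .
\end{aligned}$$

Let $(A_e,B_e,C_e,\beta U)$ be the error system with state $(x_1,x_2,\hat x)$, and let

$$X=\begin{bmatrix}L&0&-\Gamma\\0&\beta I&0\\-\Gamma&0&L\Gamma\end{bmatrix}.$$

This matrix does not depend on the mode. It is positive definite, since $L\Gamma>0$ and $L-\Gamma L^{-1}=\beta^2L^{-1}>0$. Substituting the blocks of the two Lyapunov equations gives Glover's identities

$$A_e^\top X+XA_e+C_e^\top C_e=0,\qquad XB_e+\beta C_e^\top U=0,$$
$$\hat AL\Gamma^{-1}+L\Gamma^{-1}\hat A^\top+\hat B\hat B^\top=0 .$$

Now delete the appended inputs and outputs. The first two identities imply, in every mode,

$$\tfrac d{dt}\,x_e^\top Xx_e\le\beta^2|u|^2-|y-\hat y|^2. \tag{13}$$

So the error has gain at most $\beta$.

The reduced LSS has the common controllability grammian $L\Gamma^{-1}$ and, by the last diagonal block of the first identity, the common observability grammian $L\Gamma$. After a diagonal change of coordinates, it satisfies (4) with $L$ in place of $\Lambda$. Repeating the step once for each distinct value among $\sigma_{r+1},\dots,\sigma_n$ gives a model of dimension at most $r$ and error at most $\tau_r$.

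**Discrete time.** Since each $A=A_q$ is stable, we can apply to each mode the bilinear transformation

$$(A,B,C,D)\mapsto\big((A-I)(A+I)^{-1},\ \sqrt2(A+I)^{-1}B,\ \sqrt2\,C(A+I)^{-1},\ D-C(A+I)^{-1}B\big).$$

It corresponds to the substitution $\xi=(x^++x)/\sqrt2$, $\dot\xi=(x^+-x)/\sqrt2$, where $x^+$ is the next state. For every symmetric $X$,

$$(x^+)^\top Xx^+-x^\top Xx=2\xi^\top X\dot\xi .$$

The transformation also commutes with transposition and with parallel connection. So it matches the two versions of (4), and it matches (13) with its discrete-time analogue.

Carry out the continuous-time construction and transform every system in the chain back. This is possible because (4) excludes the eigenvalue $1$ in continuous time. Each step again has error at most the value removed. ∎

### A.2 Proof of Lemma 1

Let $I\subseteq J$ contain one index for each distinct value $\sigma_j$, $j\in J$. Then $\sum_{j\in I}\sigma_j\ge\tau_r$. This is clear in the simple case. In the paired case, $|I|\ge\lceil(n-r)/2\rceil$, and $\tau_r$ is the sum of the $\lceil(n-r)/2\rceil$ smallest distinct values.

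By their variational definitions, $g_J\ge g_I$ and $\alpha_J\le\alpha_I$. At $\zeta=0$, the matrices $K_I$ and $K_{I\cup\{1\}}$ are positive definite. So $g_I$ and $\alpha_I$ are continuous there, and it suffices to evaluate them at $\zeta=0$.

Multiply $\Lambda_IK_I+K_I\Lambda_I=\mathbf 1\mathbf 1^\top$ by $K_I^{-1}$ and take the trace. This gives

$$g_I=2\sum_{j\in I}\sigma_j\ge2\tau_r.$$

For $1\notin I$, Cauchy's determinant formula gives

$$\alpha_I=2\sigma_1\frac{\det K_{I\cup\{1\}}}{\det K_I}=\prod_{j\in I}\Big(\frac{\sigma_1-\sigma_j}{\sigma_1+\sigma_j}\Big)^2\le e^{-4\tau_r/\sigma_1},$$

where we used $(1-x)/(1+x)\le e^{-2x}$ for $0\le x<1$. ∎

### A.3 Proof of Lemma 2

Put $\Delta=\Sigma-\hat\Sigma$, so that $\Delta^\Pi=\Sigma^\Pi-\hat\Sigma^\Pi$. Fix probes $\pi_0,\dots,\pi_k\in\Pi$ and vectors $v,v'\in\mathbb R^{k+1}$.

Draw the pairs $(w_i,\varphi_i)$ independently, and concatenate the $w_i$. Let $u$ be the concatenation of the signals $v_i\varphi_i$, and $u'$ that of the signals $v_i'\varphi_i$. Let $y$ be the response of $\Delta$ to $u$. If $A_i,B_i,C_i,D_i$ are the random coefficients of the $i$th probe, then

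$$\langle u',y\rangle=\sum_iv_i'D_iv_i+\sum_{j<i}v_i'\,C_iA_{i-1}\cdots A_{j+1}B_j\,v_j .$$

The factors in each product are independent. Hence $\mathbb E\langle u',y\rangle=\langle v',y^\Pi\rangle$, where $y^\Pi$ is the response of $\Delta^\Pi$ to $v$. Therefore

$$|\langle v',y^\Pi\rangle|\le\|\Delta\|\ \mathbb E\big(\|u\|_2\|u'\|_2\big)\le\|\Delta\|\,\|v\|_2\|v'\|_2 .$$

If the support of $v$ precedes that of $v'$, then the support of $u$ precedes that of $u'$. In that case $\|\Delta\|$ can be replaced by $\|\Delta\|_H$. Taking suprema proves both claims. ∎

### A.4 Proof of Lemma 3

Identify the sphere $S^d$ with the real polynomials $P$ of degree at most $d$ whose coefficient vector has norm one. At most $d$ of the numbers $|P(1)|,\dots,|P(m)|$ vanish. So the $(d+1)$st smallest of them, $a(P)$, is positive. It is a continuous and even function of $P$.

Let $z_j(P)$ be the point of $[-1,1]$ nearest to $P(j)/a(P)$. The map $P\mapsto z(P)$ is continuous and odd, and at least $m-d$ coordinates of $z(P)$ equal $\pm1$.

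The Borsuk–Ulam theorem states that every continuous odd map $S^d\to\mathbb R^d$ has a zero. Apply it to the composition of $P\mapsto z(P)$ with the given map. ∎

### A.5 Proof of Lemma 6

For a distribution $\nu$ on $Q$, put $K_\nu=\mathbb E_\nu[S_qKS_q]$ and $m_\nu=\mathbb E_\nu q$. Note that $K_\nu\ge\lambda_{\min}(K)I$. Let

$$\theta=\frac1{2\sigma_1\ell},\qquad G=\eta H^{-1}=\operatorname{diag}(1,\eta,\dots,\eta).$$

For $\Sigma^h$ and $s=h\eta^2\theta$, we have

$$M_\nu=hH(\theta G^2+K_\nu)H+O(h^2),\qquad B_\nu=C_\nu^\top=\sqrt h\,(Hm_\nu+O(h)).$$

By (8), as $h\to0$,

$$A_\pi\to\theta\,G(\theta G^2+K_\nu)^{-1}G,\qquad B_\pi=C_\pi^\top\to\sqrt\theta\,G(\theta G^2+K_\nu)^{-1}m_\nu .$$

As $\eta\to0$, $G$ tends to $\mathbf e\mathbf e^\top$. Both limits are uniform in $\nu$, by the lower bound on $K_\nu$.

For $\nu=\nu_z$,

$$K_\nu=\begin{bmatrix}\frac1{2\sigma_1}&(S_z\kappa)^\top\\ S_z\kappa&W_z\end{bmatrix},\qquad m_\nu=\begin{bmatrix}1\\z\end{bmatrix}.$$

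By block inversion, the first row of $(\theta\mathbf e\mathbf e^\top+K_\nu)^{-1}$ is

$$\frac1{\theta(1+\ell\alpha(z))}\begin{bmatrix}1&-(S_z\kappa)^\top W_z^{-1}\end{bmatrix}.$$

This gives (9). For $\nu=\bar\nu_z$, the off-diagonal blocks of $K_\nu$ vanish and $m_\nu=\mathbf e$. This gives (9) with $\alpha=c=1$.

Finally, let $z\in Z$ and $J=\{j\ge2\mid |z_j|=1\}$. We have

$$\alpha(z)=2\sigma_1\min_{v_1=1}v^\top K_{\nu_z}v>0,\qquad g(z)=\max_v\,(2v^\top z-v^\top W_zv).$$

The signs with indices in $J\cup\{1\}$ are deterministic. Restrict $v$ to these coordinates in the first problem, and to $J$ in the second. As in (5), we obtain $\alpha(z)\le\alpha_J$ and $g(z)\ge g_J$. Lemma 1 and the inequality $W_z\ge\lambda_{\min}(K')I$ now give (10). ∎
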